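# On the Last Iterate of Two-Timescale Gradient Descent Ascent for Convex-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Jin and Jordan observed that two-timescale gradient descent ascent (GDA) can solve a convex-concave problem $\min_x\max_{y\in\mathcal Y}f(x,y)$ without averaging, one player at a time. We determine how far this approach can be improved by tuning the stepsizes. For Lipschitz objectives, and for every pair of positive nonincreasing stepsize sequences, we construct an instance on which the last primal iterate after $T$ steps has error $\Omega(\log^{3/2}T/\sqrt T)$. The bound holds for exact subgradients and for stepsizes that depend on $T$. It is attained, even with stochastic subgradients, by a constant ascent stepsize and a geometrically decaying descent stepsize. Constant stepsizes give only $\tilde\Theta(T^{-1/4})$. The price of not averaging is therefore a factor of order $\log^{3/2}T$, whereas in convex minimization a suitable schedule removes all logarithms.

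## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^m}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),$$
where $f$ is convex in $x$ and concave in $y$, and $\mathcal Y$ is compact and convex. For Lipschitz $f$, the average of the iterates of GDA or stochastic GDA (SGDA) has the optimal error $O(T^{-1/2})$ [1, 2]. The iterates themselves can cycle, even for $f(x,y)=xy$.

Lin, Jin and Jordan [3] analyzed GDA with a descent stepsize much smaller than the ascent stepsize, and later treated nonsmooth objectives [4]. Their subject is the nonconvex-concave problem, but their discussion [3, Section 4.4] draws a consequence for the convex-concave one. The slow variable can be nearly optimal while the fast variable keeps moving. Two runs with the roles exchanged then give an approximate equilibrium with no averaging.

Their guarantee concerns a randomly chosen iterate, and they note that it does not cover the last one. For minimization, the last iterate is as good as the average once the stepsizes decay suitably [5, 6]. This raises a question: *with the best stepsizes, how accurate is the last primal iterate of two-timescale GDA?*

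**Table 1.** Optimal worst-case error for Lipschitz objectives.

| | Output | Stepsizes | Error |
|---|---|---|---|
| SGD for minimization [5, 6] | last iterate | nonincreasing | $\Theta(T^{-1/2})$ |
| SGDA [2] | average | constant | $\Theta(T^{-1/2})$ |
| SGDA, **this paper** | last primal iterate | constant | $\tilde\Theta(T^{-1/4})$ |
| GDA and SGDA, **this paper** | last primal iterate | nonincreasing | $\Theta(T^{-1/2}\log^{3/2}T)$ |

**Our results.** We answer the question up to a constant factor for all nonincreasing schedules. This class contains constant, polynomial, linear, cosine and step decay, chosen separately for the two players. The main result is the lower bound $\Omega(\log^{3/2}T/\sqrt T)$, and we give a matching schedule. We also show that the constant stepsizes used in [3] lose a polynomial factor, already on smooth bilinear games.

**Main techniques.** The difficult case is a small ascent stepsize, since discretization error then does little harm. Our instance stores oscillations of $\Theta(\log T)$ different frequencies. As the descent stepsize decays, they grow one after another. Each adds a permanent error to $\Phi$ and then returns its part of $y$ to zero, so the next one can reuse the diameter of $\mathcal Y$. We build these oscillations from Green's matrices of the schedule.

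**Notation.** Norms are Euclidean and logarithms are natural. Intervals of times consist of integers. For stepsizes $a_t,b_t$ we write $a(I)=\sum_{t\in I}a_t$, $b(I)=\sum_{t\in I}b_t$ and $A_t=a([t,T])$, with $A_{T+1}=0$.

## 2 Related Work

**Convex minimization.** With standard stepsizes, the last iterate of SGD has error $O(\log T/\sqrt T)$ [7]. Harvey et al. [8] proved this tight by accumulating errors in separate coordinates, an idea that our Lemma A.2 also uses. Jain et al. [5] and Zamani and Glineur [6] removed the logarithm by changing the schedule. Our lower bound shows that this cannot be done for GDA with nonincreasing stepsizes. Our upper bound adapts the moving reference point of [6], which was extended to stochastic methods in [9]. Geometric decay for minimization is analyzed in [10].

**Convex-concave setting.** Last-iterate guarantees for the pair $(x,y)$ typically assume smoothness and modify the method, for example by extragradient steps [11], regularization [12] or negative stepsizes [13]. For unmodified GDA, the closest results are the one-sided guarantees for a random iterate in [3, 4, 14]. We know of no earlier rate for its last primal iterate on general Lipschitz convex-concave problems. We also know of no lower bound over all nonincreasing schedules beyond the oracle bound $\Omega(T^{-1/2})$.

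**Lower bounds.** Oracle lower bounds for the nonconvex-concave problem of [3] appear in [15, 16]. Ha [17] bounds SGDA from below in nonconvex-PŁ games, for nonincreasing stepsizes with a fixed ratio. We specify a trajectory first and interpolate a function afterwards, as in performance estimation [18]. The convex-concave interpolation inequalities behind Lemma A.1 are due to Krivchenko et al. [19]. The tridiagonal matrices of Lemma A.3 are those of a classical loaded string [20].

## 3 Preliminaries

Given $x_1\in\mathbb R^m$, $y_1\in\mathcal Y$ and deterministic stepsizes $a_t,b_t>0$, the algorithm performs
$$x_{t+1}=x_t-a_t\hat g_t,\qquad y_{t+1}=\mathcal P_{\mathcal Y}(y_t+b_t\hat h_t),\qquad t=1,\dots,T,$$
and returns $x_{T+1}$. Its *error* is $\mathbb E\,\Phi(x_{T+1})-\min\Phi$.

**Assumption 3.1.** The function $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ is convex-concave, and $f(\cdot,y)$ is $L$-Lipschitz for $y\in\mathcal Y$. The set $\mathcal Y$ has diameter at most $D$. The function $\Phi$ has a minimizer $x^\star$ with $\|x_1-x^\star\|\le R$.

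**Assumption 3.2.** Conditionally on the past, the mean of $\hat g_t$ is a subgradient of $f(\cdot,y_t)$ at $x_t$, and the mean of $\hat h_t$ is a supergradient of $f(x_t,\cdot)$ at $y_t$. Moreover $\mathbb E\|\hat g_t\|^2\le L^2$ and $\mathbb E\|\hat h_t\|^2\le H^2$.

An *instance* consists of $f$, $\mathcal Y$, an initial point and an oracle satisfying these assumptions. It is *normalized* if $L=H=R=D=1$. It is *exact* if the oracle is a deterministic function of the query point.

## 4 Main Results

### 4.1 Nonincreasing stepsizes

**Theorem 4.1 (Lower bound).** There are absolute constants $c>0$ and $T_0$ with the following property. For $T\ge T_0$ and any $a_1\ge\dots\ge a_T>0$ and $b_1\ge\dots\ge b_T>0$, some normalized exact instance has error at least
$$c\,\frac{\log^{3/2}T}{\sqrt T}.$$
Its objective is 1-Lipschitz in each variable.

For general parameters, replacing $f$ by $Mf(x/R,y/D)$ with $M=\min\{LR,HD\}$ multiplies the bound by $M$.

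**Theorem 4.2 (Upper bound).** Let $T\ge3$, $p=(\log T)/T$ and $a_t=(R/L)\sqrt p\,(1-p)^{t-1}$.

1. With $b_t=(D/H)\sqrt p$, the error is at most
$$2\big(LR+(1+\log T)HD\big)\sqrt{\frac{\log T}{T}}.$$
2. If the instance is exact, $f(x,\cdot)$ is $\ell$-smooth and $b_t=1/\ell$, the error is at most $4LR\sqrt p+p\,\big(HD+(1+\log T)\ell D^2/2\big)$.

**Remark 4.3.** The proof of Theorem 4.2 also works when $x$ is projected onto a closed convex set. If both domains are compact and $f$ is Lipschitz, the two runs proposed in [3] therefore return last iterates with expected duality gap $O(\log^{3/2}T/\sqrt T)$.

### 4.2 Constant stepsizes

**Theorem 4.4.** Let $T\ge6$, $a_t\equiv a$ and $b_t\equiv b$. Some normalized instance with $m=n=1$ and a 1-smooth biaffine objective has error at least $T^{-1/4}/256$. If $b\le1$, some exact instance of this kind has error at least $T^{-1/3}/4$. Conversely, $a=T^{-3/4}$ and $b=T^{-1/4}$ give error $O(T^{-1/4}\log T)$ on every normalized instance.

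### 4.3 Discussions

The schedule in Theorem 4.2(1) starts with equal normalized stepsizes. The two timescales arise only through decay, and Theorem 4.4 shows that some decay is needed. There is no conflict with the known cycling of GDA, because nothing is claimed about $y_T$.

The instances in Theorem 4.1 are nonsmooth and have dimension $O(T\log T)$. By Theorem 4.2(2), that lower bound cannot extend to exact gradients with a fixed smoothness constant. We do not determine the logarithmic factor for smooth objectives with noise, or for schedules that sometimes increase.

## 5 Overview of Proofs

### 5.1 Lower bound

Call a *phase* a period in which the remaining descent budget $A_t$ falls by a factor of four. Simple instances show that a good schedule has $K\asymp\log T$ phases. Suppose for illustration that each has $n=T/K$ steps and that $b_t\equiv b$.

Large ascent steps let $y$ jump among points that are suboptimal by about $b$. This misleads the descent player and costs $\Omega(b)$ per phase. Small ascent steps leave time for an oscillation in which $y$ travels distance of order one during a phase. This costs $\Omega(1/(bn))$. We show that both costs add over the phases, which gives
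$$K\Big(b+\frac1{bn}\Big)\gtrsim\frac{K^{3/2}}{\sqrt T}.$$

The main work is to make the second cost add. Lemma A.3 constructs an oscillation whose dual part is small before its own phase and vanishes shortly after. Its primal gradients are also rich: any slowly varying sequence is their inner product with a vector of controlled norm. Lemma A.4 uses this to add a convex function that increases along the trajectory. A bounded linear change of the primal variable then restores the update rule.

### 5.2 Upper bound

We compare $x_t$ with a weighted average $z_t$ of $x^\star$ and the past iterates. The regret bound of the ascent player controls $\Phi(z_t)$ by the same average of the past payoffs. Thus $y_t$ never has to track a best response. The regret is paid once per phase.

## 6 Conclusion

With nonincreasing stepsizes, the optimal error of the last primal iterate of GDA and SGDA is $\Theta(\log^{3/2}T/\sqrt T)$. The averaging-free scheme of [3] can thus be brought within a factor $\log^{3/2}T$ of the oracle bound, and no such schedule brings it closer. Whether nonmonotone or adaptive stepsizes can do better remains open.

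## Appendix A. Proof of Technical Lemmas

Fix positive nonincreasing stepsizes. Let $\mathcal E$ be the supremum of the error over normalized exact instances that are 1-Lipschitz in each variable.

### A.1 From a trajectory to an instance

**Lemma A.1.** Let $0<\Delta\le1/6$ and $1\le t_0\le T+1$, with $b_t\ge4\Delta$ for $t<t_0$. For some $N\ge T$, let $\varphi_1,\dots,\varphi_N$ be affine functions with attached points $y_1,\dots,y_N$, and let $h_1,\dots,h_T$ be vectors. Assume that $\|\nabla\varphi_t\|\le1$, $\|y_t\|\le1/4$ and $\|h_t\|\le1/2$, and that $y_{t+1}=y_t+b_th_t$ for $t<T$. Put $x_1=0$ and $x_{t+1}=x_t-a_t\nabla\varphi_t$. Suppose that
$$\varphi_t(x_s)\le\varphi_s(x_s)+\langle h_s,y_t-y_s\rangle+\Delta\mathbf 1\{s<t_0\}\qquad(s\le T,\ t\le N).\tag{A.1}$$
If $\Psi=\max_t\varphi_t$ satisfies $\Psi\ge\Psi(0)=0$, then $\mathcal E\ge\Psi(x_{T+1})$.

*Proof.* With $e_i$ the standard basis of $\mathbb R^{t_0}$, set
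$$\bar y_t=\big(y_t,\,2\Delta e_{\min\{t,t_0\}}\big),\qquad \bar h_t=\big(h_t,\,\tfrac12(e_{t+1}-e_t)\mathbf 1\{t<t_0\}\big).$$
Then $\|\bar h_t\|\le\sqrt3/2$. For $s<t_0$ and $t\ne s$, the second block contributes at least $\Delta$ to $\langle\bar h_s,\bar y_t-\bar y_s\rangle$. Hence $\varphi_t(x_s)\le\varphi_s(x_s)+\langle\bar h_s,\bar y_t-\bar y_s\rangle$ for all $s\le T$ and $t\le N$. Define
$$f(x,\bar y)=\max_{\lambda\ge0,\ \sum\lambda_t=1}\Big\{\sum_t\lambda_t\varphi_t(x)-\tfrac{\sqrt3}2\Big\|\bar y-\sum_t\lambda_t\bar y_t\Big\|\Big\}.$$
This is convex in $x$. It is concave in $\bar y$, because the maximand is jointly concave in $(\lambda,\bar y)$. We have
$$f(x,\bar y_s)\ge\varphi_s(x),\qquad f(x_s,\bar y)\le\varphi_s(x_s)+\langle\bar h_s,\bar y-\bar y_s\rangle,$$
so $(\nabla\varphi_s,\bar h_s)$ is a valid oracle answer at $(x_s,\bar y_s)$.

Take $\mathcal Y=\operatorname{conv}\{y_t\}\times2\Delta\operatorname{conv}\{e_i\}$, so that $\Phi=\Psi$. For $t<t_0$, the second block of $\bar y_t+b_t\bar h_t$ equals $2\Delta e_{t+1}+(b_t/2-2\Delta)(e_{t+1}-e_t)$, which projects to $2\Delta e_{t+1}$. Thus GDA follows $(x_t,\bar y_t)$.

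Finally, append a dual coordinate $\zeta\in[0,1/2]$ started at $0$, and add $\omega\zeta$ to $f$, where $0<\omega\le1/2$ and $\omega\,b([1,T])\le1/2$. This shifts $\Phi$ by a constant and makes all queries distinct, so the oracle is a function of the query. The squared diameter is at most $1/4+8\Delta^2+1/4\le1$, and both Lipschitz constants are at most $1$. ∎

### A.2 Three simple instances

**Lemma A.2.**

1. $\mathcal E\ge\min\{1/2,\,1/(4A_1)\}$.
2. $\mathcal E\ge\|a\|/(16\sqrt T)$, where $a=(a_1,\dots,a_T)$.
3. Let $0<\delta\le1/6$ and $s_0<\dots<s_K\le T$. If $b_{s_K}\ge4\delta$, $A_{s_{j+1}}\le A_{s_j}/3$ for all $j<K$, and $A_{s_{K-1}}\ge2\delta$, then $\mathcal E\ge K\delta/4$.

*Proof.* All three instances start at $x_1=0$.

(1) Take $f=\gamma|x-1|$ with $\gamma=\min\{1,1/(2A_1)\}$. Then $x_{T+1}\le1/2$.

(2) On $\mathbb R^T$ take $f=\langle\gamma,x\rangle+\frac34\operatorname{dist}(x,\mathbb R^T_+)$ with $\gamma=a/(4A_1)$. Since $\|\gamma\|\le1/4$, we have $f\ge f(0)=0$. At step $t$, return the vector with coordinates $\gamma_i$ for $i<t$, $-1/2$ for $i=t$, and $0$ for $i>t$. Coordinate $i$ is zero until step $i$, and is at least $a_i/2-\gamma_iA_1=a_i/4$ afterwards. The answer minus $\gamma$ is nonpositive, is supported on zero coordinates and has norm at most $3/4$, so the answer is a subgradient. The error is at least $\|a\|^2/(16A_1)$, and $A_1\le\sqrt T\|a\|$.

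(3) For $0\le j<K$, let $m_j=A_{s_j}-A_{s_{j+1}}$ and $\gamma_j=\sqrt{\delta/(2m_j)}$. Then $\sum_j\gamma_j^2\le9\delta/(8A_{s_{K-1}})\le1$. Let coordinate $j$ of $g_t$ be $0$, $-\gamma_j$ or $\gamma_j$ according as $t$ is before, in or after $[s_j,s_{j+1})$.

Apply Lemma A.1 to the functions $\langle g_t,\cdot\rangle$, $t\le T+1$, and the zero function, with $\Delta=\delta$, $t_0=s_K$ and all $y_t,h_t$ zero. Coordinate $j$ of $x_s$ stays in $[0,\gamma_jm_j]$. Hence $\langle g_t-g_s,x_s\rangle\le2\gamma_j^2m_j=\delta$ when $s\in[s_j,s_{j+1})$, and this quantity is nonpositive for all other $s$. This is (A.1). Since $A_{s_{j+1}}\le m_j/2$, we obtain $\langle g_{T+1},x_{T+1}\rangle\ge\sum_j\gamma_j^2m_j/2=K\delta/4$. ∎

### A.3 An oscillation adapted to the schedule

From now on put $b_{T+1}=1$. This auxiliary number is not used by the algorithm.

**Lemma A.3.** Let $1\le t_0<\tau\le T+1$ and $\theta\ge2\theta'>0$. There are vectors $g_t$, zero outside $[t_0,\tau)$, and $h_t$, zero outside $(t_0,\tau]$, such that
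$$x_t=-\sum_{r<t}a_rg_r,\qquad y_t=-\sum_{r\ge t}b_rh_r,\qquad \varphi_t(x)=\langle g_t,x\rangle-b_t\|h_t\|^2-\mathbf 1\{t<t_0\}$$
have the following properties.

1. For $s,t\le T$, we have $\varphi_t(x_s)\le\langle h_s,y_t\rangle$ and $\varphi_t(x_t)=\langle h_t,y_t\rangle-\mathbf 1\{t<t_0\}$.
2. $\|g_t\|^2\le b((t_0,\tau])/\theta'$ and $\|h_t\|^2\le A_1/\theta'$.
3. For $t_0\le t<t'\le\tau$ and $0<\nu\le1$,
$$\|y_{t+1}\|^2\le\min\Big\{b((t,\tau]),\ \ b_t\big(1+\nu(t'-t)\big)+\frac{\theta}{\nu(A_t-A_{t'})}\Big\}.$$
Also $y_t=y_{t_0+1}$ for $t\le t_0$, and $y_t=0$ for $t>\tau$.
4. For every real sequence $u$ vanishing outside $[t_0,\tau)$, some $z$ satisfies $\langle z,g_t\rangle=u_t$ for all $t$ and
$$\|z\|^2\le3\sum_ta_tu_t^2+2\theta'\sum_{t=t_0+1}^{\tau}\frac{(u_t-u_{t-1})^2}{b_t}+\frac2\theta\sum_{t=t_0+1}^{\tau}b_t\Big(\sum_{r<t}a_ru_r\Big)^2.$$

*Proof.* Let $\mathsf A=\operatorname{diag}(a_t)_{t\in[t_0,\tau)}$ and $\mathsf B=\operatorname{diag}(b_t)_{t\in(t_0,\tau]}$. Define the invertible map $\mathsf D:\mathbb R^{(t_0,\tau]}\to\mathbb R^{[t_0,\tau)}$ by $(\mathsf Dw)_t=w_{t+1}-w_t$, with $w_{t_0}=0$. Then $(\mathsf D^\top u)_t=u_{t-1}-u_t$, with $u_\tau=0$.

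The singular value decomposition of $\mathsf A^{-1/2}\mathsf D\mathsf B^{-1/2}$ gives numbers $\sigma_k>0$, an $\mathsf A$-orthonormal basis $\chi_k$ and a $\mathsf B$-orthonormal basis $\eta_k$ with
$$\mathsf D\eta_k=-\sigma_k\mathsf A\chi_k,\qquad \mathsf D^\top\chi_k=-\sigma_k\mathsf B\eta_k.\tag{A.2}$$
Put $S=\operatorname{diag}(\sigma_k)$ and
$$\psi_k=\frac1{1+\theta'\sigma_k^2}-\frac1{1+\theta\sigma_k^2},\qquad g_t=\big(\sqrt{\psi_k}\,\chi_k(t)\big)_k,\qquad h_t=\big(\sqrt{\psi_k}\,\eta_k(t)\big)_k.$$
Summing (A.2) over time gives
$$h_t=Sx_t\quad(t\le\tau),\qquad g_t=Sy_{t+1}\quad(t\ge t_0).\tag{A.3}$$

Let $\mathsf M=\mathsf D^\top\mathsf A^{-1}\mathsf D$, and define the Green's matrices
$$\mathsf H_\theta=(\mathsf B+\theta\mathsf M)^{-1}=\sum_k\frac{\eta_k\eta_k^\top}{1+\theta\sigma_k^2},\qquad \mathsf G_\theta=(\mathsf A+\theta\mathsf D\mathsf B^{-1}\mathsf D^\top)^{-1}=\sum_k\frac{\chi_k\chi_k^\top}{1+\theta\sigma_k^2}.$$
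Each is the inverse of a positive definite matrix with nonpositive off-diagonal entries, so each is entrywise nonnegative. On their index ranges,
$$\langle h_s,h_t\rangle=(\mathsf H_{\theta'}-\mathsf H_\theta)_{st},\qquad\langle g_s,g_t\rangle=(\mathsf G_{\theta'}-\mathsf G_\theta)_{st},$$
$$\langle y_{s+1},y_{t+1}\rangle=(\theta\mathsf G_\theta-\theta'\mathsf G_{\theta'})_{st}=(\theta-\theta')(\mathsf G_\theta\mathsf A\mathsf G_{\theta'})_{st}\ge0.\tag{A.4}$$

(1) We first show that $\langle h_s,h_t\rangle\le\|h_t\|^2$. For $t\in(t_0,\tau]$, the vector $w=(\mathsf H_{\theta'}-\mathsf H_\theta)e_t$ satisfies
$$(\mathsf B+\theta'\mathsf M)w=(1-\theta'/\theta)(e_t-\mathsf B\mathsf H_\theta e_t),$$
which is nonpositive away from $t$. On the other hand,
$$(\mathsf Mw)_s=\frac{w_s-w_{s-1}}{a_{s-1}}+\frac{w_s-w_{s+1}}{a_s},$$
with the last term omitted at $s=\tau$. So $(\mathsf B+\theta'\mathsf M)w$ is positive at any positive maximum of $w$. Such a maximum must be at $t$, which proves the claim.

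For $t\ge t_0$ and $s\le\tau$, (A.3) now gives
$$\varphi_t(x_s)=\langle h_s,y_t\rangle+b_t\big(\langle h_s,h_t\rangle-\|h_t\|^2\big)\le\langle h_s,y_t\rangle,$$
with equality when $s=t$.

For $t\ge t_0$ and $s>\tau$, we have $x_s=x_\tau$ and $h_s=0$. By (A.4), $\varphi_t(x_\tau)\le\langle h_\tau,y_t\rangle=-\langle y_\tau,y_t\rangle/b_\tau\le0$. When $s=t>\tau$, both $\varphi_t(x_t)$ and $\langle h_t,y_t\rangle$ vanish.

For $t<t_0$, we have $\varphi_t\equiv-1$ and $h_t=0$. Since $\mathsf M\mathbf 1\ge0$, we have $\mathsf H_{\theta'}\mathsf B\mathbf 1\le\mathbf 1$. Thus for $s\in(t_0,\tau]$ we get $\langle h_s,y_t\rangle=-((\mathsf H_{\theta'}-\mathsf H_\theta)\mathsf B\mathbf 1)_s\ge-1$. For other $s$, $h_s=0$.

(2) and (3). For positive definite $P$, $(P^{-1})_{tt}=\max_u u_t^2/(u^\top Pu)$. Write $u_t$ as a sum of increments from the zero boundary value and apply Cauchy–Schwarz. This gives, for any value of the parameter,
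$$\theta(\mathsf H_\theta)_{tt}\le A_1,\qquad\theta(\mathsf G_\theta)_{tt}\le b((t,\tau]).$$
These prove (2) and the first bound in (3).

Next let $I$ consist of the first $\lceil\nu(t'-t)\rceil$ times of $[t,t')$. We have $|u_t|\le\min_I|u|+\sum_{r\in I,\,r>t}|u_r-u_{r-1}|$, so Cauchy–Schwarz gives $\theta(\mathsf G_\theta)_{tt}\le b(I)+\theta/a(I)$. By monotonicity of the stepsizes, $b(I)\le b_t(1+\nu(t'-t))$ and $a(I)\ge\nu(A_t-A_{t'})$. The last sentence of (3) follows from the support of $h$.

(4) Expand $u=\sum_k\hat u_k\chi_k$ and put $z_k=\hat u_k/\sqrt{\psi_k}$. Since $\theta\ge2\theta'$,
$$\frac1{\psi_k}=\frac{(1+\theta\sigma_k^2)(1+\theta'\sigma_k^2)}{(\theta-\theta')\sigma_k^2}\le3+2\theta'\sigma_k^2+\frac2{\theta\sigma_k^2}.$$
By (A.2), the three sums in the statement equal $\sum\hat u_k^2$, $\sum\sigma_k^2\hat u_k^2$ and $\sum\hat u_k^2/\sigma_k^2$. ∎

### A.4 Turning oscillations into error

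Take several oscillations from Lemma A.3 with a common $t_0$. Multiply the vectors of the $i$-th by $\sqrt{\delta_i}$ and place them in orthogonal blocks. We call the result their *sum with weights* $\delta_i$.

**Lemma A.4.** Let $\Delta,t_0$ be as in Lemma A.1. Let $(x_t,y_t,g_t,h_t)$ be such a sum with $\sum_i\delta_i\le\Delta$, and assume $\|g_t\|\le1$, $\|h_t\|\le1/2$ and $\|y_t\|\le1/4$ for $t\le T$. Let $w_j$ be vectors for which each $\gamma_j(t)=\langle w_j,g_t\rangle$ is nondecreasing on $[1,T]$ with values in $[0,1]$. If $\mu_j>0$ satisfy $\sum_j\mu_jw_jw_j^\top\preceq I/2$ and $\sum_j\sqrt{\mu_j}\le1$, then
$$\mathcal E\ge\sum_j\mu_j\sum_{t\le T}a_t\gamma_j(t)^2.$$

*Proof.* Put $\varphi_t(x)=\langle g_t,x\rangle-b_t\|h_t\|^2-\Delta\mathbf 1\{t<t_0\}$. Summing Lemma A.3(1) over the blocks gives $\varphi_t(x_s)\le\langle h_s,y_t\rangle$ and $\varphi_s(x_s)=\langle h_s,y_s\rangle-\Delta\mathbf 1\{s<t_0\}$.

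Set $\gamma_j(T+1)=1$, and for $t\le T+1$ define
$$V_t=\sum_j\mu_j\sum_{r<t}a_r\gamma_j(r)^2,\qquad\kappa_t(x)=V_t-\sum_j\mu_j\gamma_j(t)\langle w_j,x-x_t\rangle.$$
Since $\gamma_j$ is nonnegative and nondecreasing,
$$V_s-\kappa_t(x_s)=\sum_j\mu_j\sum_{\min(s,t)\le r<\max(s,t)}a_r\gamma_j(r)\,|\gamma_j(r)-\gamma_j(t)|\ge0.$$

Use the affine functions $\varphi_t+\kappa_t$ attached to $y_t$ for $t\le T$, together with $\kappa_{T+1}$ and the zero function, both attached to $0$. At $x_s$, a function attached to $y$ is at most $\langle h_s,y\rangle+V_s$. This is exactly the right side of (A.1). Taking $s=1$, where $x_1$, $h_1$ and $V_1$ vanish, shows that $\Psi\ge\Psi(0)=0$. Also $\Psi(x_{T+1})\ge V_{T+1}$.

It remains to restore the primal update. Let $Q=(I-\sum_j\mu_jw_jw_j^\top)^{1/2}$. The gradient of $\varphi_t+\kappa_t$ is $Q^2g_t$. Compose all the functions with $Q^{-1}$ and replace $x_t$ by $Qx_t$. The values are unchanged, the gradients become $Qg_t$, and $Qx_{t+1}=Qx_t-a_tQg_t$.

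We have $\|Qg_t\|\le1$. The new gradient of $\kappa_{T+1}$ has norm at most $\sqrt2\sum_j\mu_j\|w_j\|\le\sum_j\sqrt{\mu_j}\le1$. Lemma A.1 now applies. ∎

## Appendix B. Proof of Theorem 4.1

Throughout, $T$ exceeds a sufficiently large absolute constant. Put
$$\delta=\sqrt{\frac{\log T}T},\qquad\Delta=\delta\log T,\qquad K=\Big\lfloor\frac{\log T}{100}\Big\rfloor.$$
We must show that $\mathcal E=\Omega(\Delta)$, so we may assume $\mathcal E\le\Delta$. Lemma A.2(1) and (2) then give
$$A_1\ge\frac1{4\Delta},\qquad\|a\|\le16\log^{3/2}T,\qquad A_1\le16\sqrt T\log^{3/2}T.$$

### B.1 Choice of phases

For $0\le j\le3K+1$, let $\alpha_j=4^{-j}A_1$ and $s_j=\min\{t:A_t\le\alpha_j\}$. Since $4^{3K}\le T^{0.042}$, we have $\alpha_j\ge T^{0.45}$ and $\alpha_j\ge T^{-0.05}A_1$.

Monotonicity gives
$$\tfrac34A_1\,a_{s_1-1}\le a_{s_1-1}\,a([1,s_1))\le\|a\|^2,$$
so $a_t\le T^{-0.49}$ for $t\ge s_1-1$. Consequently $0.9\,\alpha_j\le A_{s_j}\le\alpha_j$.

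Put $s_{3K+2}=T+1$. Phase $j$ is $J_j=[s_j,s_{j+1})$, and its length is $n_j$. We have
$$a(J_j)\ge\alpha_j/2,\qquad n_j\ge T^{0.9}\qquad(1\le j\le3K+1).\tag{B.1}$$

### B.2 Large ascent steps

If $b_{s_K}\ge4\delta$, Lemma A.2(3) gives $\mathcal E\ge K\delta/4=\Omega(\Delta)$.

From now on assume $b_t<4\delta$ for $s_K\le t\le T$. Let $t_0\le s_K$ be the first time with $b_t<4\Delta$, and put $\theta'=\beta=T^{0.4}$. By Lemma A.3(2), every sum of oscillations with these $t_0,\theta'$ and total weight at most $\Delta$ satisfies
$$\|g_t\|^2\le\frac{\Delta(4\Delta T+1)}{\theta'}=o(1),\qquad\|h_t\|^2\le\frac{\Delta A_1}{\theta'}=o(1).$$
Of the three norm conditions in Lemma A.4, only the one on $y_t$ remains to be checked.

### B.3 Ascent steps that nearly vanish

Suppose $b(J_{3K+1})\le\beta$. Use one oscillation, with $\tau=T+1$, $\theta=\beta A_1$ and weight $\Delta$.

Before scaling, Lemma A.3(3) gives $\|y_{t+1}\|^2\le\beta+1$ for $t\ge s_{3K+1}$. For $t_0\le t<s_{3K+1}$, take $t'=T+1$ and $\nu=T^{-0.02}$ to get
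$$\|y_{t+1}\|^2\le4\Delta(1+T^{0.98})+T^{0.47}\le T^{0.49}.$$
After scaling, $\|y_t\|^2\le\Delta T^{0.49}=o(1)$.

For $t_0\le t\le T$ let
$$u_t=\min\big\{1,\ \max\{0,\ 2-b((t,T])/\beta\}\big\},$$
and let $u_t=0$ otherwise. This sequence is nondecreasing on $[1,T]$ and equals $1$ on $J_{3K+1}$. Hence $W=\sum_ta_tu_t^2\ge T^{0.45}/2$.

We bound the sums in Lemma A.3(4). For $t_0<t\le T$ we have $0\le u_t-u_{t-1}\le b_t/\beta$, so the second sum is at most $1/\beta+1\le2$. In the third sum, $(\sum_{r<t}a_ru_r)^2\le A_1W$, and this term vanishes outside a set of times of $b$-mass at most $2\beta+1\le3\beta$. Therefore
$$\|z\|^2\le3W+4\theta'+6W\le10W.$$
Lemma A.4 with $w=z/\sqrt\Delta$ and $\mu=\Delta/(20W)$ yields $\mathcal E\ge\Delta/20$.

### B.4 The main case

Now suppose $b(J_{3K+1})>\beta$. Then $b_t\ge T^{-0.6}$ for $t\le s_{3K+1}$, so (B.1) gives $b(J_j)\ge1$ for $1\le j\le3K$.

For $i\in\mathcal I=\{2K+1,\dots,3K\}$ define
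$$\rho_i=\delta\Big(\frac TK+\sum_{j=K}^{3K+1}2^{-|i-j|/2}n_j\Big),\qquad\theta_i=\alpha_i\rho_i,\qquad\tau_i=s_{i+2}.$$
Using $\sum_k2^{-|k|/2}<6$ and $\rho_{i+1}\le\sqrt2\rho_i$, we obtain
$$\rho_i\ge\frac{\delta T}K\ge\frac{100}\delta,\qquad\sum_{i\in\mathcal I}\rho_i\le7\delta T,\qquad\theta_{i+1}\le\frac{\theta_i}2.\tag{B.2}$$
Take the oscillation with parameters $(\tau_i,\theta_i)$, and give it weight $\delta_i=c_0/\rho_i$, where $c_0=1/1120$. By (B.2), $\sum_i\delta_i\le\Delta$.

**The dual iterates stay bounded.** Write $y^i$ for the unscaled dual part of oscillation $i$. We claim that $\sum_i\|y^i_{t+1}\|^2/\rho_i\le70$ for $t_0\le t\le T$.

If $t<s_K$, apply Lemma A.3(3) with $t'=s_{K+1}$ and $\nu=2^{-K}$. This gives
$$\|y^i_{t+1}\|^2\le4\Delta(1+2^{-K}T)+2^{K+1}\theta_i/\alpha_K\le(8K\log T+1)\,2^{-K}\rho_i,$$
so the sum is $o(1)$.

If $t\in J_j$ with $j\ge K$, there are three kinds of index.

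- For $i\le j-2$, we have $y^i_{t+1}=0$.
- For $i=j-1$, we have $\|y^i_{t+1}\|^2\le b((t,s_{j+1}])\le4\delta n_j+1\le7\rho_i$.
- For $i\ge j$, take $t'=s_{j+2}$ and $\nu=2^{j-i}$. Since $A_t-A_{t'}\ge\alpha_{j+1}/2$,
$$\|y^i_{t+1}\|^2\le4\delta\big(1+2^{j-i}(n_j+n_{j+1})\big)+8\cdot2^{j-i}\rho_i\le4\delta+18\cdot2^{(j-i)/2}\rho_i.$$

The sum is at most $7+18/(1-2^{-1/2})+o(1)\le70$, as claimed. The weighted sum of the oscillations therefore has $\|y_t\|^2\le70c_0=1/16$ for all $t$.

**Construction of the vectors $w_j$.** For $t\le T$ put
$$\gamma_i(t)=\frac{b(J_i\cap[1,t])}{b(J_i)}\quad(i\in\mathcal I),\qquad\gamma_{3K+1}(t)=0.$$
Let $u^i=\gamma_i-\gamma_{i+1}$ on $[1,T]$, with $u^i_{T+1}=0$. This sequence has values in $[0,1]$ and vanishes outside $[s_i,\tau_i)$.

In Lemma A.3(4), the first sum is at most $\alpha_i$. The second is at most $2$, because $u^i$ rises over $J_i$ and falls over $J_{i+1}$ (at time $T+1$ if $i=3K$), and these sets have $b$-mass at least $1$. The third is at most
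$$\alpha_i^2\,b((s_i,\tau_i])\le\alpha_i^2\big(4\delta(n_i+n_{i+1})+1\big)\le11\alpha_i^2\rho_i.$$
The resulting bound is $3\alpha_i+4\theta'+22\alpha_i\le26\alpha_i$. After scaling, block $i$ thus contains a vector $z_i$ with
$$\langle z_i,g_t\rangle=u^i_t,\qquad\|z_i\|^2\le26\,\theta_i/c_0.$$

For $j\in\mathcal I$ let $w_j=\sum_{i\ge j}z_i$. Then $\langle w_j,g_t\rangle=\gamma_j(t)$ for $t\le T$. For any vector $\xi$ with blocks $\xi^i$, (B.2) and Young's convolution inequality give
$$\sum_j\frac{\langle w_j,\xi\rangle^2}{\theta_j}\le\frac{26}{c_0}\sum_j\Big(\sum_{i\ge j}2^{(j-i)/2}\|\xi^i\|\Big)^2\le\frac{312}{c_0}\|\xi\|^2.$$
Hence $\mu_j=c_0/(624\,\theta_j)$ satisfies $\sum_j\mu_jw_jw_j^\top\preceq I/2$. Also $\sum_j\sqrt{\mu_j}=o(1)$.

**The error.** We have $\gamma_j=1$ from time $s_{j+1}$ on, and $A_{s_{j+1}}\ge\alpha_j/5$. Lemma A.4, Cauchy–Schwarz and (B.2) give
$$\mathcal E\ge\frac{c_0}{3120}\sum_{j\in\mathcal I}\frac1{\rho_j}\ge\frac{c_0}{3120}\cdot\frac{K^2}{7\delta T}=\Omega\Big(\frac{\log^{3/2}T}{\sqrt T}\Big).$$
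This completes the proof of Theorem 4.1. ∎

## Appendix C. Proof of Theorems 4.2 and 4.4

### C.1 A general upper bound

Fix $\alpha>0$, and put $\bar A_t=\alpha+A_t$ and $\pi_t=a_t/\bar A_t$. Assume that $\pi_t$ is nondecreasing and that $b_t\equiv b$. The weights
$$q_{t,s}=\pi_s\prod_{s<r\le t}(1-\pi_r),\qquad s\le t,$$
are then nondecreasing in $s$, are at most $\pi_t$, and sum to at most $1$. Let $v_t=f(x_t,y_t)$, and define $r_0=0$ and
$$r_t=\max_{y\in\mathcal Y}\sum_{s\le t}q_{t,s}\big(f(x_s,y)-v_s\big).$$

**Lemma C.1.** The error is at most
$$\frac{R^2}{2\bar A_1}+\frac{L^2}2\Big(\alpha+\sum_{t\le T}\frac{a_t^2}{\bar A_{t+1}}\Big)+\mathbb E\Big[r_T+\sum_{t\le T}\pi_tr_{t-1}\Big].\tag{C.1}$$
Moreover $\mathbb E\,r_t\le\pi_TD^2/b+bH^2$.

*Proof.* Let $g_t,h_t$ be the conditional means of the oracle outputs. Start from $z_0=x^\star$ and $U_0=\Phi(x^\star)$, and set
$$z_t=(1-\pi_t)z_{t-1}+\pi_tx_t,\qquad U_t=(1-\pi_t)U_{t-1}+\pi_tv_t.$$
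Convexity in $x$ gives $\Phi(z_t)\le U_t+r_t$. Therefore
$$\langle g_t,x_t-z_{t-1}\rangle\ge v_t-\Phi(z_{t-1})\ge\frac{U_t-U_{t-1}}{\pi_t}-r_{t-1}.$$
Let $d_t=\|x_{t+1}-z_t\|^2=\|(1-\pi_t)(x_t-z_{t-1})-a_t\hat g_t\|^2$. Expand the square, divide by $2\bar A_{t+1}$ and use $1-\pi_t=\bar A_{t+1}/\bar A_t$. This gives
$$\mathbb E\Big[U_t+\frac{d_t}{2\bar A_{t+1}}\Big]\le\mathbb E\Big[U_{t-1}+\frac{d_{t-1}}{2\bar A_t}+\pi_tr_{t-1}\Big]+\frac{a_t^2L^2}{2\bar A_{t+1}}.$$
Sum over $t$. Then (C.1) follows from $d_0\le R^2$ and
$$\Phi(x_{T+1})\le\Phi(z_T)+L\sqrt{d_T}\le U_T+r_T+\frac{d_T}{2\alpha}+\frac{\alpha L^2}2.$$

For the second claim, concavity and the projected step give
$$f(x_s,y)-v_s\le\frac{\|y-y_s\|^2-\|y-y_{s+1}\|^2}{2b}+\frac b2\|\hat h_s\|^2+\langle h_s-\hat h_s,y-y_s\rangle.$$
Multiply by $q_{t,s}$ and sum. By summation by parts, the first terms contribute at most $\pi_tD^2/(2b)$. The second terms contribute at most $bH^2/2$ in expectation.

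In the last terms, write $y-y_s=(y-y_1)+(y_1-y_s)$. The part with $y_1-y_s$ has mean zero. The expected maximum of the other part is at most
$$D\,\mathbb E\Big\|\sum_sq_{t,s}(h_s-\hat h_s)\Big\|\le DH\sqrt{\pi_t}\le\frac{\pi_tD^2}{2b}+\frac{bH^2}2.\qquad∎$$

### C.2 Proof of Theorem 4.2

Take $\alpha=a_1(1-p)^T/p$. Then $\pi_t\equiv p$ and $\bar A_1=R/(L\sqrt p)$. Also $\alpha\le\bar A_1/T\le p\bar A_1$ and $\sum_ta_t^2/\bar A_{t+1}\le2p\bar A_1$. The first two terms of (C.1) therefore sum to at most $2LR\sqrt p$.

In part (1), the last term is at most $(1+pT)\cdot2HD\sqrt p$, which proves the claim.

In part (2), use the standard inequality for a projected gradient step of size $1/\ell$ on an $\ell$-smooth concave function:
$$f(x_s,y)-f(x_s,y_{s+1})\le\tfrac\ell2\big(\|y-y_s\|^2-\|y-y_{s+1}\|^2\big)\qquad(y\in\mathcal Y).$$
With $\epsilon_s=f(x_s,y_{s+1})-v_s$, it gives $r_t\le p\ell D^2/2+\sum_sq_{t,s}\epsilon_s$. The total coefficient of $\epsilon_s$ in (C.1) is $q_{T,s}+p\sum_{t=s+1}^Tq_{t-1,s}=p$. By Lipschitz continuity in $x$,
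$$\sum_s\epsilon_s\le v_{T+1}-v_1+L^2A_1\le\Phi(x_1)-v_1+2L^2A_1\le HD+2L^2\bar A_1.$$
Since $2pL^2\bar A_1=2LR\sqrt p$, the stated bound follows. ∎

### C.3 Proof of Theorem 4.4

For the upper bound, apply Lemma C.1 with $\alpha=T^{-1/4}$. Then $\pi_T\le T^{-1/2}$, $\sum_t\pi_t\le\log(1+\sqrt T)$ and $\sum_ta^2/\bar A_{t+1}\le T^{-1/4}$, which gives the claim.

For the lower bounds, let $\epsilon$ be $T^{-1/4}$ or $T^{-1/3}$, respectively.

*Case 1: $aT\le1/\epsilon$.* Take $f=\epsilon(x-1)y$, $\mathcal Y=[-1/2,1/2]$ and $x_1=0$. Then $|x_t|\le1/2$ throughout, and the error is at least $\epsilon/4$.

*Case 2: $a/b\ge\epsilon^2$.* Take $f=xy$ with the same $\mathcal Y$. The unprojected update is invertible and multiplies $x^2/a+y^2/b$ by $1+ab$. Run it backwards for $T$ steps from $(\epsilon/2,0)$ to obtain the initial point. All iterates satisfy $|x|\le\epsilon/2$ and $|y|\le1/2$, so the projection is inactive. The error is $\epsilon/4$.

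*Case 3: neither holds.* Then $b>1/(T\epsilon^3)$. For $\epsilon=T^{-1/3}$ this means $b>1$, so the claim for exact instances is proved. For $\epsilon=T^{-1/4}$ it means $b>\epsilon$. Put
$$d=\frac\epsilon4,\qquad\gamma=\sqrt{\frac d{64aT}},\qquad f=\gamma x\Big(1-\frac{4y}d\Big),\qquad\mathcal Y=[0,d].$$
The smoothness constant is $4\gamma/d\le1$. Start at $(0,d)$, and add independent uniform noise $\pm1/2$ to $\partial_yf$.

Since $|x_t|\le3\gamma aT$, we have $|\partial_yf|\le3/16$ along the run. Each ascent step therefore sends $y$ to the endpoint selected by the noise. It follows that $\mathbb E\,\partial_xf(x_t,y_t)\le-\gamma$ for every $t$. As $\Phi(x)=\max\{\gamma x,-3\gamma x\}$, the error is at least $\gamma^2aT=\epsilon/256$. ∎
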